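# Local Duality for Support Vector Machines: A Classification of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiu and Qi proved that local solutions of an $\ell_0$-regularized dual support vector machine (SVM) represent local solutions of the 0/1-loss SVM. They noted that no dual is established for the ramp loss. We determine exactly how far their theorem extends. We consider lower semicontinuous quasiconvex losses, and we allow the dual to be the usual quadratic plus any lower semicontinuous penalty that does not depend on the feature vectors. A loss has a dual with matching local solutions on every data set if and only if it is convex apart from at most one jump on each side, beyond which it is affine. For these losses we give the dual explicitly and show that it is the only separable one, up to its jump heights and a constant. Hence the 0/1 loss is, up to shifts and scaling, the only bounded monotone loss with a local dual, and the ramp loss has none. We also prove that global solutions can be matched on every data set if and only if the loss is convex.

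## 1 Introduction

A convex SVM [4] is usually trained through its dual. From a dual solution $\alpha$, the normal vector of the classifier is recovered as
$$w=\sum_{i=1}^m\alpha_iy_ix_i. \tag{1}$$
The feature vectors $x_i$ enter the dual only through a quadratic form, and the loss enters only through a penalty on $\alpha$. Nonconvexity is introduced on both sides of this picture. Bounded losses are put in the primal to resist outliers [6, 7, 8], and sparsity terms are put in the dual to reduce the number of support vectors [5]. This paper asks when (1) still carries the solutions of one problem onto those of the other.

### 1.1 Literature review and motivation

The closest work is by Zhang, Xiu and Qi. The main theorem of [1] (Theorem 3.4 there) concerns the hard-margin dual with an added term $\mu\|\alpha\|_0$. It says that (1) sends each local solution of this problem to a local solution of the 0/1-loss SVM, and that the smooth parts of the two objectives agree. The construction rests on their stationary duality [2].

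In [3], they obtain a two-way correspondence of local solutions for sums of convex terms and a cardinality term, with a separate block of dual variables for each composite term. They also match a pair of global solutions when the dual weights are suitably selected.

These results give sufficient conditions, and only for cardinality terms. They do not say which other losses have a dual, and the ramp loss is left without one in [1, Section 2.4]. The concave-convex procedure [7] handles that loss through a sequence of convex duals that depend on the current iterate. Toland's duality [9] applies to differences of convex functions, but does not preserve the form of the SVM dual. Necessary and sufficient conditions for a representer theorem are known for the *regularizer* [10]. We seek such conditions for the *loss*, with the coefficients in (1) required to solve a dual problem.

### 1.2 Main contributions

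Three questions arise. The *existence question* asks which losses have a local dual. The *uniqueness question* asks whether the $\ell_0$-norm is forced. The *global question* asks whether a better penalty could match global solutions. We answer all three, with no continuity or piecewise smoothness assumption.

(i) A loss has a local dual if and only if it is a *terminal-jump loss* (Definition 2.2 and Theorem 4.5). Necessity holds against all lower semicontinuous penalties, including nonseparable ones such as cardinality constraints. Sufficiency comes with an explicit dual having one variable per sample (Theorem 3.5), and it contains the main theorem of [1].

(ii) Every separable local dual has this explicit form (Theorem 5.1). In particular, no continuous nonconvex sparsity penalty is the local dual of any loss.

(iii) Only convex losses have a dual that matches even one pair of global solutions on every data set (Theorem 6.1).

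The sufficiency proof adapts the reduction to convex subproblems in [1, 2]. With several dual variables per sample, terminal-jump losses also fit the framework of [3]. The main novelty is therefore the three converse results.

Section 2 introduces the models. Sections 3 and 4 prove the two halves of the classification. Sections 5 and 6 treat uniqueness and global solutions, and Section 7 concludes.

**Notation.** We write $[m]=\{1,\dots,m\}$ and abbreviate lower semicontinuous as lsc. The all-ones vector is $\mathbf 1$, and $\Pi_v$ is the orthogonal projector onto $v^\perp$. The function $\delta_\Theta$ is $0$ on $\Theta$ and $+\infty$ elsewhere. The 0/1 loss $\ell(t)$ is $1$ for $t>0$ and $0$ otherwise. The conjugate and subdifferential of a convex function $f$ are $f^*$ and $\partial f$. Solutions, local or global, must have a finite objective value.

## 2 SVMs with General Losses

### 2.1 The primal problem and its dual problems

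A *data set* consists of pairs $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$, in which both labels occur. The sizes $m$ and $n$ are arbitrary. Let $Z$ have rows $y_ix_i^\top$, so that (1) reads $w=Z^\top\alpha$. For $z=[w;b]$, put
$$u(z)=\mathbf 1-Zw-by,\qquad Q=ZZ^\top,\qquad G(\alpha)=\tfrac12\alpha^\top Q\alpha-\langle\mathbf 1,\alpha\rangle .$$
The SVM with loss $\varphi$ is
$$\min_z\ F(z):=\tfrac12\|w\|^2+\sum_{i=1}^m\varphi(u_i(z)). \tag{P}$$
Every loss in this paper satisfies the following assumption.

**Assumption 1.** The function $\varphi:\mathbb R\to\mathbb R$ is lsc, quasiconvex and bounded below, and $\varphi(\bar t)<\varphi(1)$ for some $\bar t<1$.

The last condition says that some correct prediction costs less than a point on the decision hyperplane. With quasiconvexity, it gives $\varphi\ge\varphi(1)$ on $[1,\infty)$. The hinge, logistic, least squares, pinball, sigmoid, ramp and 0/1 losses all qualify.

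A *penalty* $\Psi$ assigns an lsc function $\Psi_y:\mathbb R^m\to(-\infty,\infty]$ to each $m$ and each label vector $y$. It defines the problem
$$\min_\alpha\ G(\alpha)+\Psi_y(\alpha)\quad\text{s.t.}\quad\langle y,\alpha\rangle=0. \tag{D}$$
The penalty is *separable* if $\Psi_y(\alpha)=\sum_i g(\alpha_i)$ for one proper lsc function $g$. We then identify it with $g$.

**Definition 2.1.** A penalty $\Psi$ is a *local dual* of $\varphi$ if, for every data set,
$$\{w:\ [w;b]\text{ is a local solution of (P) for some }b\}=\{Z^\top\alpha:\ \alpha\text{ is a local solution of (D)}\}.$$

The definition requires nothing of biases or objective values.

### 2.2 Terminal-jump losses and their dual problems

**Definition 2.2.** A loss is a *terminal-jump loss* if
$$\varphi(t)=\psi(t)+\lambda_+\ell(t-\tau_+)+\lambda_-\ell(\tau_--t), \tag{2}$$
where $\lambda_\pm>0$, $\tau_-\le\tau_+$, and $\psi:\mathbb R\to\mathbb R$ is convex and is affine on each of $[\tau_+,\infty)$ and $(-\infty,\tau_-]$. We allow $\tau_+=\infty$ and $\tau_-=-\infty$, in which case the corresponding jump is absent.

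Let $c_\pm$ be the slopes of the two affine pieces, with $c_\pm=\pm\infty$ when $\tau_\pm=\pm\infty$. Put
$$T=[\tau_-,\tau_+]\cap\mathbb R,\qquad C=[c_-,c_+]\cap\mathbb R,\qquad\chi=\psi+\delta_T .$$
For arbitrary $\mu_\pm>0$, define
$$g(s)=\chi^*(s)+\mu_+\ell(s-c_+)+\mu_-\ell(c_--s). \tag{3}$$

**Remark 1.** For convex $\varphi$, (3) is $\varphi^*$. For $\varphi=\lambda\ell$, it is $\delta_{[0,\infty)}+\mu_+\ell$, the penalty of [1]. As a further example, $\varphi(t)=\rho\max\{t,0\}+\lambda\ell(t-1)$ adds the misclassification count to the hinge loss. Its dual is
$$\min_{\alpha\ge0,\ \langle y,\alpha\rangle=0}\ \tfrac12\alpha^\top Q\alpha-\sum_i\min\{\alpha_i,\rho\}+\mu_+\,\#\{i:\alpha_i>\rho\}.$$

### 2.3 Tools

For $f:\mathbb R\to(-\infty,\infty]$ finite at $t$, we call $s$ a *proximal subgradient*, written $s\in\partial_Pf(t)$, if there is $K\ge0$ with
$$f(t+h)\ge f(t)+sh-Kh^2\quad\text{for all small }|h|.$$
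For convex $f$ we have $\partial_Pf=\partial f$. Where $f$ is differentiable, $\partial_Pf(t)\subseteq\{f'(t)\}$. We use four standard facts.

- **(F1)** For any $f$, the set $\partial_Pf(t)$ has more than one element at only countably many $t$. Indeed, such a $t$ is a strict local minimizer of $f(t)-qt$ for some rational $q$, and a function on $\mathbb R$ has countably many strict local minimizers.
- **(F2)** Let $f$ be lsc and not identically $+\infty$ on an open interval. If all its proximal subgradients there lie in $[-K,K]$, with $K\ge0$, then $f$ is $K$-Lipschitz there [12, Chapter 1, Theorem 7.3]. In particular, proximal subgradients exist somewhere in the interval, and if they all equal $c$, then $f$ is affine there with slope $c$.
- **(F3)** If $B\succeq0$ and a symmetric matrix $A$ is positive definite on $\ker B$, then $A+RB\succ0$ for all large $R$ [13].
- **(F4)** For closed proper convex $f$, the conditions $s\in\partial f(t)$, $t\in\partial f^*(s)$ and $f(t)+f^*(s)=st$ are equivalent. The convex sum and affine chain rules hold if some point meets the domains of the polyhedral terms and the relative interiors of the domains of the other terms [11, Theorems 23.5, 23.8, 23.9].

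## 3 Locally Nice Solutions

In this section $\varphi$ is given by (2), and (D) uses the separable penalty (3).

### 3.1 Locally nice solutions

The following definition reduces to that of [1] for the 0/1 loss.

**Definition 3.1.** A pair $(z,\alpha)$ is *locally nice* if $z$ and $\alpha$ are local solutions of (P) and (D), $w=Z^\top\alpha$, and
$$\tfrac12\|w\|^2+\sum_i\psi(u_i(z))=-G(\alpha)-\sum_i\chi^*(\alpha_i).$$

Let $\Gamma=\{(t,s):s\in\partial\psi(t)\cup\partial\chi(t)\}$, and define the convex functions
$$\varphi_t=\begin{cases}\chi,&t\in T,\\ \psi,&t\notin T,\end{cases}\qquad\quad g_s=\begin{cases}\psi^*,&s\in C,\\ \chi^*,&s\notin C.\end{cases}$$

**Lemma 3.2.** We have $\psi^*=\chi^*+\delta_C$, and
$$(t,s)\in\Gamma\iff s\in\partial\varphi_t(t)\iff t\in\partial g_s(s)\iff s\in\partial_P\varphi(t).$$
If $(t,s)\in\Gamma$, then $\psi(t)+\chi^*(s)=st$, and for small $|h|$,
$$\varphi(t+h)\ge\varphi(t)+sh,\qquad g(s+h)\ge g(s)+th. \tag{4}$$

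**Proof.** If $s\notin C$, then $st-\psi(t)$ is unbounded above on an affine piece. If $s\in C$, it does not increase as $t$ moves away from $T$. This proves the formula for $\psi^*$.

By (F4), $s\in\partial\psi(t)$ now means that $\psi(t)+\chi^*(s)=st$ and $s\in C$. Likewise, $s\in\partial\chi(t)$ means that the same equality holds and $t\in T$. So $\Gamma$ consists of the pairs satisfying this equality for which $t\in T$ or $s\in C$. The first two equivalences follow.

Let $(t,s)\in\Gamma$. If $t\notin T$, then $\varphi-\psi$ is constant near $t$, which gives the first inequality in (4). If $t\in T$, that inequality follows from $s\in\partial\chi(t)$ when $t+h\in T$. When $t+h\notin T$, it follows from the continuity of $\psi$ and the positive jump. The second inequality is proved in the same way, using $C$ and the lower semicontinuity of $\chi^*$.

By (4), $s\in\partial_P\varphi(t)$ on $\Gamma$. Conversely, $\varphi_t-\varphi_t(t)\ge\varphi-\varphi(t)$ near $t$, so $\partial_P\varphi(t)\subseteq\partial\varphi_t(t)$. ∎

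Both problems turn out to be governed by the system
$$w=Z^\top\alpha,\qquad\langle y,\alpha\rangle=0,\qquad(u_i(z),\alpha_i)\in\Gamma\quad(i\in[m]). \tag{5}$$

### 3.2 Characterization of primal solutions

**Lemma 3.3.** A point $z$ is a local solution of (P) if and only if (5) holds for some $\alpha$.

**Proof.** If (5) holds and $z'$ is near $z$, then (4) gives
$$F(z')-F(z)\ge\langle w,w'-w\rangle+\langle\alpha,u(z')-u(z)\rangle=0 .$$

Conversely, let $z$ be a local solution and $u=u(z)$. Consider the convex function $z'\mapsto\frac12\|w'\|^2+\sum_i\varphi_{u_i}(u_i(z'))$. Near $z$, wherever it is finite, it differs from $F$ by a constant. Hence $z$ minimizes it. It is a sum of finite convex functions and polyhedral indicators, so (F4) gives $\alpha_i\in\partial\varphi_{u_i}(u_i)$ with $w=Z^\top\alpha$ and $\langle y,\alpha\rangle=0$. By Lemma 3.2, this is (5). ∎

### 3.3 Characterization of dual solutions

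**Lemma 3.4.** A point $\alpha$ is a local solution of (D) if and only if (5) holds for some $z$.

**Proof.** If (5) holds, then $\nabla G(\alpha)=-u(z)-by$. The convexity of $G$ and (4) show that a small step $h\perp y$ changes the objective by at least $\langle-u(z)-by,h\rangle+\langle u(z),h\rangle=0$.

Conversely, as in Lemma 3.3, a local solution $\alpha$ minimizes the convex function $v\mapsto G(v)+\sum_ig_{\alpha_i}(v_i)$ on $y^\perp$. We check the qualification in (F4). If $\psi$ is constant, every $g_s$ is polyhedral. Otherwise $\operatorname{dom}\psi^*$ is a nondegenerate interval contained in every $\operatorname{dom}g_s$. It contains $0$ because $\psi$ is bounded below. Put $v_i=\varepsilon/m_i$, where $m_i$ is the size of the class of sample $i$. Then $v\perp y$, and all $v_i$ are interior to this interval for a small $\varepsilon$ of suitable sign.

Thus there are $b$ and $u_i\in\partial g_{\alpha_i}(\alpha_i)$ with $Q\alpha-\mathbf 1+u+by=0$. So $z=[Z^\top\alpha;b]$ satisfies (5). ∎

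### 3.4 Matching the primal and dual solutions

**Theorem 3.5.** Let $\varphi$ be a terminal-jump loss and let $g$ be given by (3). On every data set, each local solution of (P) and each local solution of (D) belongs to a locally nice pair. In particular, $g$ is a local dual of $\varphi$.

**Proof.** By Lemmas 3.3 and 3.4, a local solution of either problem extends to a solution $(z,\alpha)$ of (5), and both components are then local solutions. Lemma 3.2 gives
$$\sum_i\big(\psi(u_i(z))+\chi^*(\alpha_i)\big)=\langle\alpha,u(z)\rangle=\langle\mathbf 1,\alpha\rangle-\|w\|^2 .$$
Since $\alpha^\top Q\alpha=\|w\|^2$, this is the required identity. ∎

## 4 Losses That Have a Local Dual

We now prove the converse. The key point is that the objective of (D) is affine in $Q$, so the matrices $Q$ for which a given $\alpha$ is a local solution form a convex set. We transfer this convexity to the *slices*
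$$S(s)=\{t:\ s\in\partial_P\varphi(t)\}.$$
Call a slope $s$ *regular* if $S(s)$ has at most one element.

### 4.1 Realizing subgradients by data

Given $y$ and $Q\succ0$, the *data set of $Q$* is the one with $Z=Q^{1/2}$. For this data set, let $z=[Z^\top\alpha;b]$, so that $u=\mathbf 1-Q\alpha-by$. Since $Z$ is invertible, $(u,b)$ are affine coordinates for $z$. Changing them by $(h,\beta)$ changes $F$ by
$$\sum_i\big[\varphi(u_i+h_i)-\varphi(u_i)-\alpha_ih_i\big]-\beta\langle y,\alpha\rangle+\tfrac12(h+\beta y)^\top Q^{-1}(h+\beta y). \tag{6}$$
Varying one $h_i$ at a time shows that
$$z\text{ is a local solution of (P)}\ \Longrightarrow\ u_i\in S(\alpha_i)\text{ for all }i. \tag{7}$$
Invertibility of $Z$ has a second consequence. If $\Psi$ is a local dual, then $\alpha$ is a local solution of (D) exactly when $[Z^\top\alpha;b]$ is a local solution of (P) for some $b$.

Put $\bar s=(\varphi(1)-\varphi(\bar t))/(1-\bar t)>0$. An *anchor* is a pair $(t_0,s_0)$ with $t_0<1$ and $0<s_0<\bar s$ such that, for some $\kappa>0$,
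$$\varphi(t_0+h)\ge\varphi(t_0)+s_0h+\kappa h^2\quad\text{for small }|h|.$$

**Lemma 4.1.** Uncountably many slopes $s_0$ occur in anchors.

**Proof.** Let $p(t)=t+\exp t$ and $0<\varepsilon<\bar s/4$. The function $\varphi-\varepsilon p$ is lsc and tends to $+\infty$ as $t\to-\infty$. It is smaller at $\bar t$ than at $1$, because $p'<4$ on $(-\infty,1]$. So it has a minimizer $t_\varepsilon<1$ on $(-\infty,1]$. As $p''>0$, the pair $(t_\varepsilon,\varepsilon p'(t_\varepsilon))$ is an anchor.

For $\varepsilon<\varepsilon'$, adding the two minimality inequalities gives $p(t_\varepsilon)\le p(t_{\varepsilon'})$. Hence $t_\varepsilon\le t_{\varepsilon'}$, and the slope $\varepsilon p'(t_\varepsilon)$ is strictly increasing in $\varepsilon$. ∎

Fix an anchor. Consider $m=2N+2$ samples, where each class has $N$ *anchor indices* and one *test index*. Let $\alpha^N(s)$ equal $s_0$ at the anchor indices and $s$ at the test indices. Define $u^N(t)$ likewise from $t_0$ and $t$. Let $e$ be the indicator vector of the two test indices. Both $\alpha^N(s)$ and $e$ are orthogonal to $y$.

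**Lemma 4.2.** Let $t\in S(s)$. For all large $N$ there is $Q\succ0$ such that $Q\alpha^N(s)=\mathbf 1-u^N(t)$ and $[Z^\top\alpha^N(s);0]$ is a local solution of (P) for the data set of $Q$.

**Proof.** Write $\alpha=\alpha^N(s)$ and $d=\mathbf 1-u^N(t)$. Let $K$ be a constant for $s\in\partial_P\varphi(t)$. Let $\Lambda$ be diagonal, with entries $\kappa$ at the anchor indices and $-K$ at the test indices. For large $N$,
$$\langle\alpha,d\rangle>0,\qquad d^\top\Lambda d>0,\qquad y^\top\Lambda y>0 .$$
Also $d^\top\Lambda y=0$, by the symmetry between the classes. For $R>0$, define $Q$ by
$$Q^{-1}=\frac{\alpha\alpha^\top}{\langle\alpha,d\rangle}+R\,\Pi_d\succ0 .$$
Then $Q\alpha=d$. For small $(h,\beta)$, expression (6) is at least
$$h^\top\Lambda h+\tfrac R2\|\Pi_d(h+\beta y)\|^2 .$$
The second term vanishes exactly when $h=\sigma d-\beta y$ for some $\sigma$. There the first term equals $\sigma^2d^\top\Lambda d+\beta^2y^\top\Lambda y$, which is positive unless $(h,\beta)=0$. By (F3), the sum is positive definite for large $R$. ∎

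### 4.2 Slices of a loss with a local dual

**Lemma 4.3.** Suppose that $\varphi$ has a local dual $\Psi$.

(i) All but countably many slopes are regular. By Lemma 4.1, we may therefore fix an anchor with $S(s_0)=\{t_0\}$, and we do so from now on.

(ii) Let $Q\succ0$ satisfy $Q\alpha^N(s)=\mathbf 1-u^N(t)$. If $\alpha^N(s)$ is a local solution of (D) for $Q$, then $t\in S(s)$.

(iii) Every slice is an interval, possibly empty.

(iv) If $\varphi$ is nondecreasing, then $S(0)$ is empty or unbounded below.

**Proof.** (i) Use any anchor and put $\gamma_N(s)=\frac12\Psi_y(\alpha^N(s))$. Let $t\in S(s)$ and let $N$ be large. Then $\alpha=\alpha^N(s)$ is a local solution of (D) for the matrix $Q$ of Lemma 4.2, and
$$G(\alpha+he)=G(\alpha)-2th+\tfrac12h^2e^\top Qe .$$
Hence, for small $|h|$,
$$\gamma_N(s+h)\ge\gamma_N(s)+th-\tfrac14h^2e^\top Qe, \tag{8}$$
so $t\in\partial_P\gamma_N(s)$. If $s$ is not regular, then $\partial_P\gamma_N(s)$ has two elements for some $N$. Now apply (F1) to each $\gamma_N$.

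(ii) Some point $[Z^\top\alpha^N(s);b]$ is a local solution of (P). At the anchor indices, (7) gives $t_0\pm b\in S(s_0)$, so $b=0$. At a test index, (7) then gives $t\in S(s)$.

(iii) Let $t_1,t_2\in S(s)$. Take the matrices $Q_1,Q_2$ of Lemma 4.2 with a common $N$. The point $\alpha^N(s)$ is a local solution of (D) for both, and hence for $Q=(1-\theta)Q_1+\theta Q_2$ with $0\le\theta\le1$. Since $Q\alpha^N(s)=\mathbf 1-u^N((1-\theta)t_1+\theta t_2)$, part (ii) applies.

(iv) Let $t_1\in S(0)$ and $t<t_1$. Apply Lemma 4.2 to $(t_1,0)$ to obtain $\alpha=\alpha^N(0)$ and $Q$. Let $D$ be the dual objective for $Q$, set to $+\infty$ off $y^\perp$. Choose $\varepsilon>0$ so that $\alpha$ minimizes $D$ within distance $2\varepsilon\|\alpha\|$, and so that $(1\pm\varepsilon)s_0$ are regular slopes in $(0,\bar s)$. Put
$$Q_R=Q+\frac{t_1-t}{\|\alpha\|^2}\,(e\alpha^\top+\alpha e^\top)+R\,\Pi_\alpha .$$
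As $e\perp\alpha$, we have $Q_R\alpha=\mathbf 1-u^N(t)$, and (F3) gives $Q_R\succ0$ for large $R$. The dual objective for $Q_R$ is
$$D_R(v)=D(v)+\frac{t_1-t}{\|\alpha\|^2}\langle e,v\rangle\langle\alpha,v\rangle+\frac R2\|\Pi_\alpha v\|^2 .$$
Let $v_R$ minimize this lsc function on the closed ball $B$ of radius $\varepsilon\|\alpha\|$ about $\alpha$. Then $D_R(v_R)\le D_R(\alpha)=D(\alpha)$.

We claim that $v_R$ is interior to $B$ for large $R$. If not, take boundary points $v_R$ with $R\to\infty$. Since $D(v_R)\ge D(\alpha)$, we get $\Pi_\alpha v_R\to0$. A subsequence therefore converges to $v=(1+\eta)\alpha$ with $\eta=\pm\varepsilon$. The middle term of $D_R(v_R)$ tends to zero, so $D(v)\le D(\alpha)$. Thus $v$ is a local solution of (D) for $Q$. By (7), for some $b$,
$$t_0-\eta(1-t_0)\pm b\ \in\ S\big((1+\eta)s_0\big).$$
Regularity forces $S((1+\eta)s_0)=\{t_0-\eta(1-t_0)\}$. So the larger of the slopes $s_0$ and $(1+\eta)s_0$ has the strictly smaller slice point. On the other hand, for $0<s<\bar s$, the minimizers of $r\mapsto\varphi(r)-sr$ on $(-\infty,1]$ are less than $1$, lie in $S(s)$, and are nondecreasing in $s$. This contradiction proves the claim.

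For large $R$, the point $v_R$ is thus a local solution of (D) for $Q_R$. By (7), its entries are proximal subgradients of a nondecreasing function, so $v_R\ge0$. Consequently,
$$D_R(v_R)\ge D(v_R)\ge D(\alpha)=D_R(\alpha).$$
So $\alpha$ also minimizes $D_R$ on $B$, and (ii) gives $t\in S(0)$. ∎

### 4.3 The classification

**Lemma 4.4.** Let $f:\mathbb R\to\mathbb R$ be nondecreasing, lsc and bounded below. Suppose that its slices $S(s)$ are intervals, that all but countably many slopes are regular, and that $S(0)$ is empty or unbounded below. Then either $f$ is convex, or $f=\psi+\lambda\ell(\cdot-\tau)$, where $\lambda>0$ and $\psi$ is convex and is affine on $[\tau,\infty)$.

**Proof.** Assume that $f$ is not constant, and write $f^s(t)=f(t)-st$. Let $L\in(0,\infty]$ be the supremum of the difference quotients of $f$. All proximal subgradients of $f$ lie in $[0,L]$.

For $0<q<L$, the function $f^q$ tends to $+\infty$ at $-\infty$, and $f^q(t_1)<f^q(t_2)$ for some $t_1<t_2$. Minimizing it on $(-\infty,t_2]$ gives a local minimizer. If $q$ is regular, we call this point $t_q$, so that $S(q)=\{t_q\}$.

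*Step 1: $f$ is convex on $(-\infty,t_q]$ for each regular $q\in(0,L)$.*

For $0<s\le q$, let $M(s)$ be the nonempty compact set of minimizers of $f^s$ on $(-\infty,t_q]$. Just to the right of $t_q$ we have $f^s\ge f^s(t_q)$, because this holds for $f^q$. Hence
$$M(s)\subseteq S(s),\qquad M(q)=\{t_q\}. \tag{9}$$
Adding minimality inequalities gives $\max M(s)\le\min M(s')$ for $s<s'$. Lower semicontinuity shows that $M$ has a closed graph over $(0,q]$.

It suffices to find a line supporting $f$ on $(-\infty,t_q]$ at each $t<t_q$. Let
$$s=\inf\{\sigma\in(0,q]:\max M(\sigma)\ge t\}.$$
Suppose $s=0$. Since $f$ is nondecreasing, $f(t)-\sigma t_q\le f(t')-\sigma t'$ for all $t'\le t_q$ and all $\sigma\in(0,q]$. Letting $\sigma\downarrow0$ gives a horizontal supporting line.

Suppose $s>0$. Monotonicity and closedness give $t_1,t_2\in M(s)$ with $t_1\le t\le t_2$. In particular $s<q$. If $t\in M(s)$, we are done. Otherwise $f^s(t)>f^s(t_1)$, and we can choose a regular $\sigma\in(s,q)$ with $f^\sigma(t)>f^\sigma(t_1)$. A minimizer $r$ of $f^\sigma$ on $[t_1,t]$ satisfies $r<t$, so $f^\sigma\ge f^\sigma(r)$ just to the right of $r$. The same holds just to the left, because $r\in[t_1,t_2]\subseteq S(s)$ and $s<\sigma$. Thus $M(\sigma)=S(\sigma)=\{r\}$. This contradicts $\min M(\sigma)\ge t_2>r$.

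*Step 2: the tail.*

Let $\tau$ be the supremum of the points $t_q$. If $\tau=\infty$, then $f$ is convex. Otherwise $f$ is convex on $(-\infty,\tau]$, since a nondecreasing lsc function is left-continuous.

Every nonempty slice $S(s)$ with $s<L$ meets $(-\infty,\tau]$, by (9) and the hypothesis on $S(0)$. Since slices are intervals,
$$t>\tau,\quad s\in\partial_Pf(t),\quad s<L\quad\Longrightarrow\quad[\tau,t]\subseteq S(s). \tag{10}$$
By (F1), at most one slope $s$ occurs in (10). Such a slope belongs to $\partial_Pf(\tau)$, so it is at least the left derivative of $f$ at $\tau$.

If $L=\infty$, then (F2) shows that $f$ is affine on $(\tau,\infty)$ with this slope. Removing the jump of $f$ at $\tau$ leaves a convex function, as required.

If $L<\infty$, then $f$ is Lipschitz. Suppose a slope $s$ occurs in (10). Then $f'=s$ almost everywhere on $[\tau,t]$, so $f$ is convex on $(-\infty,t]$ with slopes at most $s$. This contradicts $t_q\le\tau$ for regular $q\in(s,L)$. Hence all proximal subgradients on $(\tau,\infty)$ equal $L$. By (F2), $f$ is affine with slope $L$ on $[\tau,\infty)$, and so $f$ is convex. ∎

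We can now state the main result.

**Theorem 4.5.** Under Assumption 1, the following are equivalent.

(a) The loss $\varphi$ has a local dual.

(b) The loss $\varphi$ has a separable local dual.

(c) The loss $\varphi$ is a terminal-jump loss.

**Proof.** Theorem 3.5 gives (c)⇒(b), and (b)⇒(a) is trivial. Assume (a).

Suppose that $\varphi$ does not attain its infimum. Since $\varphi\ge\varphi(1)$ on $[1,\infty)$, every minimizing sequence tends to $-\infty$. Quasiconvexity then makes $\varphi$ nondecreasing, and Lemmas 4.3 and 4.4 give (c).

Now let $t_*$ minimize $\varphi$. The functions
$$f_+(t)=\varphi(\max\{t,t_*\}),\qquad f_-(t)=\varphi(\min\{-t,t_*\})$$
are nondecreasing and lsc. For $s>0$, their slices are $S(s)$ and $-S(-s)$. Their slices at $0$ are $S(0)\cup(-\infty,t_*]$ and $-(S(0)\cup[t_*,\infty))$, which are intervals because $t_*\in S(0)$. So Lemma 4.4 applies to both.

Finally, $\varphi(t)=f_+(t)+f_-(-t)-\varphi(t_*)$. The first summand is constant for $t\le t_*$ and the second for $t\ge t_*$. Adding the two decompositions gives (2) with $\tau_-\le t_*\le\tau_+$. ∎

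**Corollary 4.6.** (i) A continuous loss has a local dual if and only if it is convex. In particular, the ramp loss $\rho\min\{\max\{t,0\},\gamma\}$ has none for any $\rho,\gamma>0$.

(ii) A bounded nondecreasing loss has a local dual if and only if it equals $\lambda\ell(\cdot-\tau)$ plus a constant, with $\lambda>0$ and $\tau<1$.

**Proof.** In (i), both jumps in (2) must be absent. In (ii), the convex function $\psi$ is bounded and hence constant. Monotonicity excludes the left jump, and Assumption 1 gives $\tau<1$. The converses follow from Theorem 3.5. ∎

## 5 Implications to Sparse SVMs

This section answers the uniqueness question.

**Theorem 5.1.** Let $\tilde g$ be a separable local dual of a loss $\varphi$. Then $\varphi$ has the form (2), and $\tilde g$ equals (3) plus a constant, for some $\mu_\pm>0$.

**Proof.** The form of $\varphi$ comes from Theorem 4.5.

*Step 1: $t\in\partial_P\tilde g(s)$ if and only if $(t,s)\in\Gamma$.*

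Here $\gamma_N=\tilde g+N\tilde g(s_0)$, so (8) and Lemma 3.2 give the "if" part.

For the converse, we first bound the curvature of $\tilde g$ at the anchor. Put $\theta=(1-t_0)/s_0$. Take two samples in each class, with
$$\alpha=s_0\mathbf 1,\qquad Q=\theta\big(\tfrac12I+\tfrac18\mathbf 1\mathbf 1^\top\big).$$
Then $Q\alpha=(1-t_0)\mathbf 1$. By Lemma 3.3, $[Z^\top\alpha;0]$ is a local solution of (P), so $\alpha$ is a local solution of (D). Adding $h$ to one coordinate in each class changes $G$ by $-2t_0h+\frac34\theta h^2$. Therefore
$$\tilde g(s_0+h)\ge\tilde g(s_0)+t_0h-\tfrac38\theta h^2\quad\text{for small }|h|.$$

Now let $t\in\partial_P\tilde g(s)$, with constant $K$. Put $\alpha=\alpha^N(s)$ and $d=\mathbf 1-u^N(t)$. Let $\Lambda$ be diagonal, with entries $-3\theta/8$ at the anchor indices and $-K$ at the test indices. For large $N$, we have $\langle\alpha,d\rangle>0$ and
$$\tfrac12\langle\alpha,d\rangle+\alpha^\top\Lambda\alpha=\tfrac14N\theta s_0^2+O(1)>0 .$$
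The matrix $Q=dd^\top/\langle\alpha,d\rangle+R\,\Pi_\alpha$ is positive definite and satisfies $Q\alpha=d$. By (F3), $\frac12Q+\Lambda\succ0$ for large $R$. A small step $h\perp y$ from $\alpha$ changes the dual objective by at least $h^\top(\frac12Q+\Lambda)h$. So $\alpha$ is a local solution, and Lemma 4.3(ii) gives $(t,s)\in\Gamma$.

*Step 2: integration.*

By Step 1 and Lemma 3.2, $\partial_P\tilde g$ equals $\partial\psi^*$ on $C$ and $\partial\chi^*$ off $C$. Let $J=\operatorname{dom}\psi^*\subseteq C$. We examine $\tilde g$ to the right of $J$; the left side is symmetric.

If $c_+=\infty$, then $\tilde g$ has no proximal subgradients to the right of $\operatorname{cl}J$. By (F2), $\tilde g=+\infty=\chi^*$ there.

If $c_+<\infty$, then $c_+=\max J$, and $\chi^*$ is affine with slope $\tau_+$ on $[c_+,\infty)$. By (F2), $\tilde g$ is affine with the same slope on $(c_+,\infty)$. Since $\partial_P\tilde g(c_+)\supseteq[\tau_+,\infty)$, the right limit of $\tilde g$ at $c_+$ exceeds $\tilde g(c_+)$ by some $\mu_+>0$.

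It remains to show that $\tilde g=\psi^*+a$ on $\operatorname{cl}J$ for a constant $a$. If $J$ is a single point, then $\tilde g$ has a proximal subgradient there, so it is finite there and we are done. Otherwise (F2) makes $\tilde g$ locally Lipschitz on $\operatorname{int}J$, with the same derivative as $\psi^*$ almost everywhere. So $\tilde g=\psi^*+a$ on $\operatorname{int}J$.

Let $s$ be a finite endpoint of $J$. A closed convex function on $\mathbb R$ is continuous relative to the closure of its domain, so lower semicontinuity gives $\tilde g(s)\le\psi^*(s)+a$. If the inequality were strict, $\tilde g$ would jump upward on both sides of $s$, giving $\partial_P\tilde g(s)=\mathbb R$. But $\partial\psi^*(s)\ne\mathbb R$, because $J$ is not a single point. ∎

**Remark 2.** For the 0/1 loss, the $\ell_0$-regularized problem of [1] is thus the only separable local dual, up to a constant. The theorem also excludes other natural sparse models.

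(i) A nonconvex function of the form (3) is discontinuous on its domain. So the $\ell_p$ penalty with $0<p<1$, the capped $\ell_1$ penalty and the logarithmic penalty on $[0,\infty)$ are not local duals of any loss.

(ii) A function of the form (3) is finite and affine on the whole half-line beyond a jump. So adding $\mu\|\alpha\|_0$ to the dual of the hinge-loss or squared-hinge-loss SVM does not give the local dual of any loss.

## 6 Implications to Global Solutions

Call a penalty a *global dual* of $\varphi$ if, on every data set for which (P) has a global solution, some global solutions $[w;b]$ of (P) and $\alpha$ of (D) satisfy $w=Z^\top\alpha$. A global dual need not be a local dual.

**Theorem 6.1.** A loss has a global dual if and only if it is convex.

**Proof.** If $\varphi$ is convex, Theorem 3.5 shows that $\varphi^*$ is a global dual. Conversely, suppose a global dual exists. Normalize $\inf\varphi=0$ and put $c=\varphi(1)/2>0$. Choose $\eta>0$, $\hat t<1$ and $A>0$ such that
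$$\varphi>c\ \text{ on }[1-\eta,\infty),\qquad\varphi(\hat t)<c/8,\qquad(1-\hat t)^2/(2A^2)=c/4 .$$

If each class has at least $N$ samples and $\inf F<Nc$, then (P) has a global solution. Indeed, on $\{F<Nc\}$ the vector $w$ is bounded. Each class also has a sample with $u_i<1$, which bounds $b$.

*Step 1: global solutions with dense margins.*

Fix $k\in\mathbb N$ and take one-dimensional data. Place $N$ positive samples at $A/\sqrt N$ and $N$ negative samples at $-A/\sqrt N$. Add one positive sample at $\xi A/\sqrt N$ for each $\xi\in k^{-1}\mathbb Z\cap[-k,k]$. With $\sigma=Aw/\sqrt N$,
$$F=N\Big[\frac{\sigma^2}{2A^2}+\varphi(1-\sigma-b)+\varphi(1-\sigma+b)\Big]+\sum_\xi\varphi(1-\xi\sigma-b).$$
At $(\sigma,b)=(1-\hat t,0)$ the bracket is less than $c/2$. So we can choose $N\ge k$ with $\inf F<Nc$.

Let $z=[w;b]$ and $\alpha$ be matched global solutions, and put $u=u(z)$. From $F(z)<Nc$ we get
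$$|b|+\eta<\sigma\le A\sqrt{2c}.$$
As $k\to\infty$, it follows that $W:=\|w\|^2=N\sigma^2/A^2\to\infty$. Moreover, the distance from any fixed $t$ to the set of values $1-\xi\sigma-b$ tends to zero.

*Step 2: enlarging $Q$.*

For $R>0$, the matrix $Q_R=Q+R\,\Pi_\alpha$ is positive definite, because $\alpha^\top Q\alpha=W>0$. Passing to $Q_R$ adds $\frac R2\|\Pi_\alpha\cdot\|^2$ to the dual objective. Hence all global dual solutions for $Q_R$ are multiples of $\alpha$.

Let $Z_R=Q_R^{1/2}$. For every scalar $r$, the new primal objective at $[rZ_R^\top\alpha;b']$ equals the old value $F([rw;b'])$. In particular, the new infimum is below $Nc$, so it is attained. By hypothesis it is attained at a point of this form. Since $F([rw;b'])\ge F(z)$, the point $[Z_R^\top\alpha;b]$ is a global solution for $Q_R$.

Apply (6) at this point, changing only $u_j$. Block inversion along $\alpha$ and $\alpha^\perp$ shows that $Q_R^{-1}\to\alpha\alpha^\top/W$ as $R\to\infty$. Thus, for every index $j$,
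$$\varphi(u_j+h)\ge\varphi(u_j)+\alpha_jh-\frac{\alpha_j^2h^2}{2W}\qquad\text{for all }h\in\mathbb R. \tag{11}$$

*Step 3: passing to the limit.*

Fix $t\in\mathbb R$ and choose $j=j(k)$ with $u_j\to t$. By quasiconvexity, $\varphi$ is bounded by some $M$ on $[t-2,t+2]$. For large $k$, choose $|h|\le1$ with $\alpha_jh=\min\{|\alpha_j|,W\}$. Then (11) gives $\min\{|\alpha_j|,W\}\le2M$.

Since $W\to\infty$, a subsequence of the numbers $\alpha_j$ converges to some $s$. Taking $h=t'-u_j$ in (11) and using lower semicontinuity gives
$$\varphi(t')\ge\varphi(t)+s(t'-t)\qquad\text{for all }t'.$$
So $\varphi$ has a supporting line at every point and is convex. ∎

**Remark 3.** The global correspondence in [3] requires suitably selected dual weights. For the 0/1-loss SVM, Theorem 6.1 shows that no selection independent of the feature vectors works on all data sets, even if the weighted $\ell_0$-norm is replaced by an arbitrary penalty.

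## 7 Conclusions

The local duality theorem of [1] extends to the terminal-jump losses and to no other loss satisfying Assumption 1. For these losses the separable dual is determined up to its jump heights and a constant. Global duality holds only for convex losses.

The impossibility results concern duals of the form (D), with one variable per sample. They do not exclude formulations with auxiliary variables or feature-dependent penalties. The corresponding classification for multiclass losses is not addressed here.
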